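# The prediction error in multivariate calibration under white Gaussian noise: a reduction to denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction error of full spectrum calibration grows with the number of wavelengths, and the usual remedy is to compress the spectra first. This paper determines how much can be gained from the structure of the spectra when the noise is white and Gaussian with known level σ. Suppose that a denoiser, of any form, recovers normalized combinations of the $n$ training spectra with mean squared error at most $d\sigma^2$, where $d$ is known and $d/n$ is below a small universal constant. We construct a calibration algorithm that uses the denoiser as a black box. For samples with the composition of the training set, its expected mean squared error of prediction is at most $1+25d/n$ times that of the best linear predictor. Nothing is assumed about the regression vector, the number of interferents or their collinearity. Conversely, every calibration method yields a denoiser. Over any compact symmetric convex class of spectra, the minimax relative excess error of calibration and the normalized minimax denoising error agree up to universal constants whenever the latter is small. For fixed infinite-dimensional classes closed under co-ordinatewise shrinkage, their ratio tends to one. Finally, we give a class on which every unsupervised linear compression to at most $p/30$ of the $p$ dimensions has a slower rate, unless many additional spectra are available.

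**KEYWORDS:** multivariate calibration; partial least squares; prediction error; denoising; feature selection; minimax risk

## 1. INTRODUCTION

In spectroscopic calibration a concentration is predicted from measurements at $p$ wavelengths, using a training set of $n\ll p$ samples. The spectra are not arbitrary vectors. They may be smooth, consist of a few peaks, or have short expansions in some wavelet basis. Denoising methods exploit such structure, and their errors are well understood. Classical least squares (CLS) and partial least squares (PLS) ignore it.

Nadler and Coifman [1] computed the cost of ignoring it. Under the linear mixture model, and to leading orders in the noise level σ, they showed that the mean squared error of prediction (MSEP) of both methods has the form

$$E\{\mathrm{MSEP}\}\approx \mathrm{MSEP}(n=\infty)\left(1+\frac{c_1}{n}+c_2\frac{\sigma^2p^2}{n^2}\right)\tag{1}$$

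Here $c_1$ and $c_2$ depend on the correlations between the concentrations and on the overlaps between the pure spectra. They proposed to reduce $p$ beforehand by adaptive wavelet compression, and found this nearly optimal in simulations. Their work raises three questions. What is the smallest prediction error that a given kind of structure permits? Which algorithm attains it? Is compression prior to calibration enough?

Later work has treated PLS and principal component regression in high dimensions [2–4], and minimax prediction from noisy variables whose eigenbasis is unrestricted [5]. Where sparsity or smoothness enters, it is usually imposed on the regression vector. This is so for errors-in-variables regression [6,7], for sparse regression with latent factors [8], and for the equivalence of functional regression with a white noise model [9]. In compressed sensing, general denoisers have been turned into recovery algorithms [10,11], but there the design is a well conditioned random matrix. In calibration it is the design that is both structured and noisy, and it may be arbitrarily ill conditioned. Sparse principal component analysis [12,13] does impose structure on the design, but it estimates individual components and requires them to be sufficiently strong.

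In this paper we answer the three questions for white Gaussian noise of known level. The main result converts an arbitrary denoiser into a calibration algorithm. If the denoiser has a known effective dimension $d$, at most a small constant times $n$, the relative excess error is at most $25d/n$. The constant depends neither on $p$ nor on the chemical system. We prove a matching converse, with the exact constant for a large family of classes of spectra. We then show that unsupervised compression cannot in general reach this error. To our knowledge, no reduction of this kind that is free of the condition number was previously known.

The algorithm combines three known ideas. Sparse PLS thresholds the weight vector at each iteration [2], and we denoise it. A Gaussian observation can be split into independent noisier copies [14,15]. Accelerated iterations [16,17] can be preconditioned recursively [18], in particular by more strongly regularized problems [19]. The new observation is that a ridge problem tolerates a noise variance proportional to its ridge parameter. With acceleration, all the copies needed by the whole recursion can therefore be drawn from a single training set.

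Section 2 defines the setting. Section 3 states the error bounds and outlines the algorithm. Section 4 treats optimality, Section 5 treats prior feature selection, and Section 6 is a discussion. The algorithm is specified in full in the Appendix, together with all proofs.

## 2. CALIBRATION AND DENOISING UNDER THE LINEAR MIXTURE MODEL

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The vector ξ and the matrix Ξ have independent standard normal entries. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line. Expectations include the internal randomization of an algorithm.

### 2.2. The model

The training data are a non-zero vector $y\in\mathbb R^n$ of reference values and a matrix

$$\tilde X=X+\sigma\Xi\tag{2}$$

The rows $x_1,\dots,x_n\in\mathbb R^p$ of $X$ are the unknown noise-free spectra, and $\sigma>0$ is known. As in Reference [1], $X$ and $y$ are held fixed and errors are averaged over the noise. Concentrations of interferents are not observed.

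In the linear mixture model, $x_i=\sum_{j=1}^k u_{i,j}v_j$ and $y_i=u_{i,1}$. We then write $\mathbf C$ for the matrix of second moments of the training concentrations and $\lambda_0$ for its smallest eigenvalue. We write $\mu_0$ for the smallest eigenvalue of the matrix $(v_i\cdot v_j)$, and $v_1^\perp$ for the net analyte signal. Unless this model is mentioned, $X$ and $y$ are arbitrary.

Suppose a sample is drawn at random from the training compositions and measured with fresh noise. A regression vector $r$ then has

$$\mathrm{MSEP}(r)=\frac1n\|y-Xr\|^2+\sigma^2\|r\|^2\tag{3}$$

Let $r_*$ be the minimizer and $\mathrm{MSEP}_*$ the minimum. In the linear mixture model, $\mathrm{MSEP}_*\le\sigma^2/\|v_1^\perp\|^2$. We study the relative excess error

$$\mathcal E(r)=\frac{\mathrm{MSEP}(r)}{\mathrm{MSEP}_*}-1$$

Corollary 1 transfers bounds on $\mathcal E$ to new compositions.

### 2.3. The effective dimension of a denoiser

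A denoiser is any measurable map $D:\mathbb R^p\to\mathbb R^p$. Its effective dimension on the training set is

$$d(D,X)=\frac1{\sigma^2}\sup_{\|a\|\le1}E\|D(X^Ta+\sigma\xi)-X^Ta\|^2\tag{4}$$

The identity has effective dimension $p$. A projection onto $m$ fixed features that span the spectra has effective dimension $m$. The definition involves only one vector at a time, and $D$ need not be linear, continuous or unbiased.

## 3. THE EXPECTED PREDICTION ERROR

### 3.1. General systems

The algorithm receives $\tilde X$, $y$, σ, access to $D$, and two positive numbers

$$d\ge d(D,X),\qquad \Lambda\ge\frac{\|X\|^2}{n\sigma^2}$$

The bound Λ enters only the running time.

**Theorem 1**

*There is a universal $c>0$ such that, for all $X$, $y$ and $D$ as above with $d\le cn$, the algorithm returns a regression vector $\hat r$ with*

$$E\{\mathrm{MSEP}(\hat r)\}\le \mathrm{MSEP}_*\left(1+25\,\frac dn\right)\tag{5}$$

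*It makes at most $C(1+\Lambda)\log(n/d)$ calls to $D$, with $O(np)$ further operations per call.*

*A variant needs no bound Λ. It uses one singular value decomposition and at most $C(1+p/n)\log(n/d)$ calls. It satisfies (5) conditionally on an event of probability at least $1-e^{-(n+p)/2}$.*

For new compositions, let Γ and $\Gamma^p$ be the second moment matrices of the pair (noisy spectrum, reference value), under the training compositions and under the population respectively. Let $\mathcal E^p$ be the relative excess error in the population.

**Corollary 1**

*Suppose that $(1-\tau)\Gamma^p\preceq\Gamma\preceq(1+\tau)\Gamma^p$ with $\tau\le1/2$. Then $\mathcal E^p(r)\le6\mathcal E(r)+8\tau^2$ for every $r$. In particular, under the assumptions of Theorem 1,*

$$E\{\mathcal E^p(\hat r)\}\le 150\,d/n+8\tau^2$$

In the linear mixture model it suffices that the same two inequalities hold between $\mathbf C$ and its population version. Suppose the concentration vectors are independent draws from the population, and their linear combinations are sub-Gaussian relative to their root mean squares. Then, for $t\ge1$ and $k+t\le n$, one may take $\tau^2=O((k+t)/n)$ with probability at least $1-e^{-t}$ [20]. The implied constant depends only on the sub-Gaussian constant.

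**Example 1**

Consider a library of orthonormal bases containing $M\ge2$ distinct vectors, such as a wavelet packet library. Let $S$ range over the subsets of the bases, and let $P_S$ be the corresponding projection. Let $D(x)=P_Sx$ for the $S$ that minimizes $\|x-P_Sx\|^2+C\sigma^2|S|\log M$. For wavelet packets this takes $O(p\log p)$ operations [21]. For every $v$, this denoiser satisfies [22,23]

$$E\|D(v+\sigma\xi)-v\|^2\le C\min_S\left\{\|v-P_Sv\|^2+\sigma^2(|S|+1)\log M\right\}$$

By the Cauchy–Schwarz inequality, a valid choice of $d$ is therefore given by

$$\frac dn=C\min_S\left\{\frac{(|S|+1)\log M}{n}+\frac1{n\sigma^2}\sum_{i=1}^n\|x_i-P_Sx_i\|^2\right\}\tag{6}$$

If this quantity is small and is supplied to the algorithm, the excess error is controlled by the ideal joint best basis of the *noise-free* spectra. The algorithm never has to find that basis.

### 3.2. Systems with strong components

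When all components lie well above the noise, $d$ may be much larger than $n$.

**Theorem 2**

*Assume the linear mixture model with $1\le k\le cn$. Suppose that, in addition to the inputs above, a number $g$ is given such that*

$$(\log n)^4\le g\le1+\frac{\lambda_0\mu_0}{\sigma^2},\qquad d\log(ng)\le c\,ng$$

*Then there is an algorithm, using $D$ as a black box, with*

$$E\{\mathcal E(\hat r)\}\le C\left(\frac kn+\frac d{ng}\right)\tag{7}$$

With $g=1+\lambda_0\mu_0/\sigma^2$, and under the same conditions, this gives

$$E\{\mathrm{MSEP}(\hat r)\}\le\frac{\sigma^2}{\|v_1^\perp\|^2}\left(1+C\frac kn+C\frac{\sigma^2}{\lambda_0\mu_0}\frac dn\right)\tag{8}$$

Equation (8) is a non-asymptotic counterpart of (1), with $d/n$ in place of $p^2/n^2$ and with explicit dependence on the system.

### 3.3. The algorithm

Take $\sigma=1$. By (3), $r_*$ is the ridge regression vector of the unobserved matrix $X$, with ridge parameter one. To compute it iteratively we need the vectors $X^T(y-Xr)$, which are the noise-free analogues of PLS weight vectors. They are combinations of training spectra, so $D$ can estimate them.

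There are two obstacles. First, the guarantee (4) applies only to noise that is independent of the current residual. Second, the errors of $D$ may be systematic, and an ill conditioned iteration amplifies them.

To obtain independence, we split $\tilde X$ into independent replicates with noise variances $\nu_1,\nu_2,\dots$. This is possible as long as $\sum_j1/\nu_j\le1$.

To control the amplification, we use the ridge parameters $1,K,K^2,\dots$ for a large constant $K$. Each problem is preconditioned by the next, so no iteration faces a condition number above $K$. At level $j$, replicates of variance proportional to $K^j$ are accurate enough. An accelerated iteration calls the next level $T=O(\sqrt K\log K)$ times, and $T\le K/2$ when $K$ is large. The sum of the reciprocal variances is therefore proportional to

$$\sum_j(T/K)^j\le2\tag{9}$$

however many levels there are. This is why the condition number is absent from (5). An unaccelerated iteration would need $T\ge K$, and the series would diverge.

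## 4. OPTIMALITY: CALIBRATION VERSUS DENOISING

For a set $F\subset\mathbb R^p$, define

$$\mathcal R_n(F)=\frac1{\sigma^2}\inf_{\hat v}\sup_{v\in F}E\left\|\hat v\left(v+\sigma\xi/\sqrt n\right)-v\right\|^2$$

This is the normalized minimax error for denoising one spectrum that has been scanned $n$ times. The corresponding quantity for calibration is

$$\mathcal E_n(F)=\inf_{\hat r}\ \sup_{x_1,\dots,x_n\in F,\ y\ne0}E\{\mathcal E(\hat r)\}$$

The infimum is over all rules, possibly randomized, that construct a regression vector from $(\tilde X,y)$.

Our lower bounds come from turning a calibration method into a denoiser.

**Proposition 1**

*Let $v_0\in\mathbb R^p$, $g=1+\|v_0\|^2/\sigma^2$ and $0<\kappa\le1/2$. Let $G$ be a set of vectors orthogonal to $v_0$, of norm at most $\kappa\sigma\sqrt g$. Fix $y\in\{-1,1\}^n$, and consider the single-component systems $x_i=y_i(v_0+\theta)$ with $\theta\in G$. Every calibration rule satisfies*

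$$\sup_{\theta\in G}E\{\mathcal E(\hat r)\}\ge(1-3\kappa^2)^2\,\mathcal R_n(G)/g\tag{10}$$

For example, let $G$ be a ball of radius $\sigma\sqrt g/2$ in a subspace of dimension $m$. A projection then has effective dimension at most $m+1$, while (10) is at least $c\min\{1,m/(ng)\}$. Thus the terms $d/n$ in (5) and $d/(ng)$ in (7) cannot be improved beyond constants.

Call a set $F$ *solid* if $v\in F$ and $|v'_j|\le|v_j|$ for all $j$ imply $v'\in F$.

**Theorem 3**

*(i) Let $F\subset\mathbb R^p$ be compact, convex and symmetric about zero. Then $\mathcal E_n(F)\ge c\min\{1,\mathcal R_n(F)\}$. If $\mathcal R_n(F)\le c$, then*

$$c\,\mathcal R_n(F)\le\mathcal E_n(F)\le25\,\mathcal R_n(F)\tag{11}$$

*(ii) Let $F\subset\ell_2$ be compact, convex, solid and not finite-dimensional, and let $F_p$ be its projection on the first $p$ co-ordinates. Keep $F$ and σ fixed. As $n\to\infty$ and $p\to\infty$, at any relative rate,*

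$$\mathcal E_n(F_p)/\mathcal R_n(F_p)\to1\tag{12}$$

Part (ii) covers Sobolev ellipsoids and compact convex Besov bodies in wavelet co-ordinates. The exact asymptotic denoising risks known for these classes [24,25] are thus also exact calibration errors.

The lower bounds use a single component, whereas the upper bounds allow any number. Hence, in the worst case over a class as in (ii), unknown interferents add nothing to the relative excess error to first order. They do, of course, affect $\mathrm{MSEP}_*$.

## 5. THE LIMITS OF FEATURE SELECTION PRIOR TO CALIBRATION

The joint best basis method of Reference [1] selects features from the spectra alone, so it can use samples that have no reference value. The next theorem bounds all methods of this kind, even when they are followed by the best possible regression.

**Theorem 4**

*Let $\tilde x_i=y_iv+\sigma\xi_i$ for $i=1,\dots,N$, where the $y_i$ are independent uniform signs, and assume $p\ge4N^{2/3}$. Let $W\subset\mathbb R^p$ be a subspace of dimension at most $p/30$, chosen by any rule from $\tilde x_1,\dots,\tilde x_N$ alone. Then there is a $v$ with $\sum_j|v_j|=\sigma$ for which*

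$$E\Big\{\min_{r\in W}\mathcal E(r)\Big\}\ge\tfrac18N^{-1/3}\tag{13}$$

For comparison, let $D$ be the Euclidean projection onto the $\ell_1$ ball of radius $\sigma\sqrt n$. If $v$ lies in that ball and $\hat v=D(v+\sigma\xi)$, then

$$\|\hat v-v\|^2\le\sigma\,\xi\cdot(\hat v-v)\le2\sigma^2\sqrt n\,\max_j|\xi_j|$$

So $d=2\sqrt{2n\log(2p)}$ is valid whenever the training spectra have $\ell_1$ norm at most σ. For $\log(2p)\le cn$, Theorem 1 gives

$$E\{\mathcal E(\hat r)\}\le50\sqrt{2\log(2p)/n}\tag{14}$$

When $N=n$ and $p\ge4n^{2/3}$ is polynomial in $n$, the lower bound (13) exceeds (14) by a power of $n$. In the range of dimensions covered by Theorem 4, unsupervised compression needs $N\ge c\,(n/\log p)^{3/2}$ spectra to match (14).

The example has a weak component that the reference values reveal but the spectra alone do not. It does not conflict with the simulations of Reference [1], in which the components are strong.

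## 6. SUMMARY AND DISCUSSION

Under white Gaussian noise of known level, a mean squared error guarantee for denoising implies one for calibration, provided $d/n$ is small. Over compact symmetric convex classes nothing essentially better is possible. The result supports the main conclusion of Nadler and Coifman, that calibration should exploit the structure of the spectra. It also qualifies their recommendation: compressing the spectra beforehand, without the reference values, can lose a power of $n$, whereas denoising inside the iterations does not.

The results have limitations. The constant $c$ produced by the proof is extremely small. The algorithm shows what is attainable, but it is not tuned for practical sample sizes and has not been tested numerically. It needs σ and a bound $d$, and the construction of replicates needs Gaussian noise. The benchmark throughout is the best linear predictor. Adaptation to unknown σ and $d$, and extension to other noise distributions, are not treated here.

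## APPENDIX

By rescaling we take $\sigma=1$. Put $H=X^TX/n$, so that $\|H\|\le\Lambda$. For $\alpha\ge1$ define

$$A_\alpha=H+\alpha I,\qquad |z|_\alpha^2=z^TA_\alpha z,\qquad |w|_{\alpha,*}^2=w^TA_\alpha^{-1}w$$

$$L_\alpha(r)=\|y-Xr\|^2/n+\alpha\|r\|^2$$

Let $r_\alpha$ minimize $L_\alpha$, with minimum $L_\alpha^*$. Then $r_1=r_*$, and

$$L_\alpha(r)=L_\alpha^*+|r-r_\alpha|_\alpha^2,\qquad L_{b\alpha}^*\le bL_\alpha^*\quad(b\ge1)$$

We write $\operatorname{rms}Z=(EZ^2)^{1/2}$ and use its triangle inequality freely. Finally, let

$$\varepsilon(t)^2=5(d/n)\max\{t,t^2\}$$

For $b\ge1$ we have $\sqrt b\,\varepsilon(t)\le\varepsilon(bt)\le b\,\varepsilon(t)$.

### A.1. Replicates and denoised weight vectors

A *replicate of variance* ν is a matrix $X+\sqrt\nu\,\Xi'$. Its *cost* is $1/\nu$.

**Lemma 1** (see [14,15]). *Any finite list of independent replicates, with prescribed variances and total cost at most one, can be generated from $\tilde X$.*

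*Proof.* Let $Y$ have variance ν, and let $1/\nu=1/\nu_1+1/\nu_2$. Let $Z$ be an independent standard Gaussian matrix. Then $Y+\sqrt{\nu_1-\nu}\,Z$ and $Y-\sqrt{\nu_2-\nu}\,Z$ have variances $\nu_1$ and $\nu_2$. They are independent because $(\nu_1-\nu)(\nu_2-\nu)=\nu^2$. Repeat the construction on the second matrix. ∎

In all routines below, the schedule of variances is deterministic and every call receives new replicates. The lemmas therefore apply conditionally when the inputs depend on earlier replicates. The total cost will be at most one, so every variance is at least one.

**Lemma 2.** *For $\alpha\ge1$, $\operatorname{tr}(HA_\alpha^{-1})\le5d/4$.*

*Proof.* Let $h_j$ be the non-zero eigenvalues of $H$; there are at most $n$. The set $\{X^Ta:\|a\|\le1\}$ is an ellipsoid with semi-axes $\sqrt{nh_j}$. It thus contains a box with half-sides $\sqrt{h_j}$. At unit noise, the minimax risk over this box is at least $\frac45\sum_jh_j/(1+h_j)$ [26]. By (4), it is at most $d$. ∎

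**Routine** $\mathrm{Weight}_t(\alpha,y,r)$. Take two replicates $X'$ and $X''$ of variance $\nu=t\alpha$. Put $e=y-X'r$. If $e=0$, return zero. Otherwise return

$$\hat w=\frac{\sqrt\nu\,\|e\|}{n}\,D\left(\frac{X''^Te}{\sqrt\nu\,\|e\|}\right)\tag{15}$$

The cost is $2/(t\alpha)$.

**Lemma 3.** *For any $y$ and $r$, with $w=X^T(y-Xr)/n$,*

$$\operatorname{rms}|\hat w-w|_{\alpha,*}\le\varepsilon(t)\sqrt{L_\alpha(r)}$$

*Proof.* Given $e$, the argument of $D$ has the form $X^Ta+\xi$ with $\|a\|=\nu^{-1/2}\le1$. Therefore

$$E\{\|\hat w-X^Te/n\|^2\mid e\}\le d\nu\|e\|^2/n^2$$

Moreover,

$$E\|e\|^2/n=\|y-Xr\|^2/n+\nu\|r\|^2\le\max\{1,t\}L_\alpha(r)$$

Since $A_\alpha\succeq\alpha I$, it follows that

$$E|\hat w-X^Te/n|_{\alpha,*}^2\le(d/n)\max\{t,t^2\}L_\alpha(r)$$

Next, $X^Te/n-w$ is centered Gaussian with covariance $\nu\|r\|^2H/n$. By Lemma 2,

$$E|X^Te/n-w|_{\alpha,*}^2\le\tfrac54(d/n)\,t\,L_\alpha(r)$$

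The claim follows from $(1+\sqrt{5/4})^2<5$. ∎

### A.2. The recursive solver

Fix $q\ge128$ and set

$$K=q^2,\qquad\rho=1-\frac1q,\qquad\eta=\frac1{16q^2},\qquad\varepsilon_q=\frac1{128q^4},\qquad T=\lceil2q\log(256q^3)\rceil$$

Then $T\le K/2$ and $2\varepsilon_q\le\eta$.

**Routine** $\mathrm{Solve}_t(\alpha,w)$. If $\alpha\ge\Lambda/\eta$, return $w/\alpha$. Otherwise set $z_{-1}=z_0=0$, and for $i=0,\dots,T-1$ compute

$$\begin{aligned}s_i&=w+\mathrm{Weight}_t(\alpha,0,z_i)-\alpha z_i\\ z_{i+1}&=z_i+\mathrm{Solve}_t(K\alpha,s_i)+\rho^2(z_i-z_{i-1})\end{aligned}\tag{16}$$

Return $z_T$.

**Lemma 4.** *The routine has cost at most $2q^2/(t\alpha)$ and calls $D$ at most $K(1+\Lambda/(\eta\alpha))$ times. If $\varepsilon(t)\le\varepsilon_q$, its output $\hat z$ satisfies*

$$\operatorname{rms}|\hat z-A_\alpha^{-1}w|_\alpha\le\eta\,|w|_{\alpha,*}\tag{17}$$

*Proof.* At depth $j\ge0$ there are at most $T^{j+1}$ calls to Weight, each of cost $2/(tK^j\alpha)$. The total cost is at most $4T/(t\alpha)\le2q^2/(t\alpha)$. If ℓ levels call Weight, the number of calls is at most $K^\ell\le K(1+\Lambda/(\eta\alpha))$.

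We prove (17) by induction on the depth. In the terminal case,

$$w/\alpha-A_\alpha^{-1}w=(H/\alpha)A_\alpha^{-1}w$$

and $\|H\|/\alpha\le\eta$, so (17) holds.

Otherwise write $A=A_\alpha$ and $M=A_{K\alpha}$, so that $A\preceq M\preceq KA$. The output is zero if $w=0$, so assume $w\ne0$ and measure all norms in units of $|w|_{\alpha,*}$. Put

$$e_i=z_i-A^{-1}w,\qquad a_i=\operatorname{rms}|e_i|_\alpha,\qquad\varepsilon=\varepsilon(t)$$

Thus $e_{-1}=e_0$ and $a_0=1$.

By Lemma 3 with $y=0$, we have $s_i=-Ae_i+\gamma_i$, where $\operatorname{rms}|\gamma_i|_{\alpha,*}\le\varepsilon(1+a_i)$. The inner call returns $M^{-1}s_i+\phi_i$. By the induction hypothesis and $A\preceq M$,

$$\operatorname{rms}|\phi_i|_\alpha\le\operatorname{rms}|\phi_i|_{K\alpha}\le\eta\operatorname{rms}|s_i|_{K\alpha,*}\le\eta\operatorname{rms}|s_i|_{\alpha,*}$$

Also $|M^{-1}\gamma_i|_\alpha\le|\gamma_i|_{\alpha,*}$. Hence $f_i=M^{-1}\gamma_i+\phi_i$ satisfies

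$$\operatorname{rms}|f_i|_\alpha\le\eta a_i+2\varepsilon(1+a_i)\le2\eta a_i+2\varepsilon\tag{18}$$

With $B=M^{-1}A$, Equation (16) becomes

$$e_{i+1}=\big((1+\rho^2)I-B\big)e_i-\rho^2e_{i-1}+f_i$$

The matrix $B$ is self-adjoint for the inner product defined by $A$. Its spectrum lies in $[1/K,1]=[(1-\rho)^2,1]$. The matrix $B'=((1+\rho^2)I-B)/(2\rho)$ therefore has spectrum in $[-1,1]$.

Let $U_i$ be the Chebyshev polynomials of the second kind, and put $G_i=\rho^iU_i(B')$ and $G_{-1}=0$. The operator norm of $G_i$ with respect to $|\cdot|_\alpha$ is at most $(i+1)\rho^i$. The recurrence is solved by

$$e_i=(G_i-\rho^2G_{i-1})e_0+\sum_{l=1}^iG_{l-1}f_{i-l}$$

Together with (18), this gives

$$a_i\le(2i+1)\rho^i+\sum_{l=1}^il\rho^{l-1}(2\eta a_{i-l}+2\varepsilon)\tag{19}$$

Let $\bar\rho=1-1/(2q)$. Geometric series give the three bounds

$$(2i+1)(\rho/\bar\rho)^i\le2\sum_{l\ge0}(\rho/\bar\rho)^l\le4q,\qquad\sum_{l\ge1}l\rho^{l-1}=q^2,\qquad\sum_{l\ge1}l\rho^{l-1}\bar\rho^{-l}=\frac{\bar\rho}{(\bar\rho-\rho)^2}\le4q^2$$

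We claim that $a_i\le8q\bar\rho^{\,i}+4q^2\varepsilon$. This holds for $i=0$. If it holds at all earlier indices, then (19) is at most

$$(4q+64\eta q^3)\bar\rho^{\,i}+q^2(8\eta q^2+2)\varepsilon=8q\bar\rho^{\,i}+\tfrac52q^2\varepsilon$$

which proves the claim. By the choices of $T$ and $\varepsilon_q$, we obtain $a_T\le\eta/2+\eta/2$. ∎

### A.3. Ridge regression on the unobserved spectra

Given a possibly random $r$ and an estimate $\hat w$ of $w=X^T(y-Xr)/n$, consider the correction

$$r^+=r+\mathrm{Solve}_t(\alpha,\hat w-\alpha r)\tag{20}$$

Put $a=\operatorname{rms}|r-r_\alpha|_\alpha$ and $\gamma=\operatorname{rms}|\hat w-w|_{\alpha,*}$. We have $w-\alpha r=A_\alpha(r_\alpha-r)$. So, if $\varepsilon(t)\le\varepsilon_q$, Lemma 4 gives

$$\operatorname{rms}|r^+-r_\alpha|_\alpha\le\eta a+(1+\eta)\gamma\tag{21}$$

We call (20) an *$(\alpha,t)$-correction* when $\hat w=\mathrm{Weight}_t(\alpha,y,r)$. Its cost is then at most $3q^2/(t\alpha)$, and by Lemma 3

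$$\gamma\le\varepsilon(t)\sqrt{L_\alpha^*+a^2}\tag{22}$$

**Lemma 5.** *There are universal constants $c_0$ and $C_0$ with the following property. Let $\alpha\ge1$ and $0<\omega\le1$ satisfy $\varepsilon(1/(\omega\alpha))\le c_0$. Then a routine $\mathrm{Ridge}_\omega(\alpha,y)$, of cost at most ω, returns $\hat r$ with*

$$\operatorname{rms}|\hat r-r_\alpha|_\alpha\le C_0\,\varepsilon\big(1/(\omega\alpha)\big)\sqrt{L_\alpha^*}$$

*Proof.* Take $q=128$ and $t_j=2^j\cdot12q^2/(\omega\alpha)$. With $c_0=\varepsilon_q/(12q^2)$ we have $\varepsilon(t_0)\le\varepsilon_q$. Let $J$ be the largest index with $\varepsilon(t_J)\le\varepsilon_q$. The routine has two stages.

*First stage.* Let $\alpha_i=K^i\alpha$, and let $\ell\ge1$ be minimal with $\alpha_\ell\ge\Lambda$. Starting from $r=0$, apply $(\alpha_i,t_J)$-corrections for $i=\ell-1,\dots,0$. We claim that $E\,L_{\alpha_i}(r)\le2L_{\alpha_i}^*$ after level $i$.

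For $i=\ell$ this holds because $L_{\alpha_\ell}(0)=\|y\|^2/n$ and

$$L_{\alpha_\ell}^*=\frac1n\,y^T\left(I+\frac{XX^T}{n\alpha_\ell}\right)^{-1}y\ge\frac{\|y\|^2}{2n}$$

If it holds at level $i+1$, then on entering level $i$,

$$L_{\alpha_i}^*+a^2=E\,L_{\alpha_i}(r)\le2L_{\alpha_{i+1}}^*\le2KL_{\alpha_i}^*$$

By (21) and (22), the new error is at most $(\eta+2\varepsilon_q)(2KL_{\alpha_i}^*)^{1/2}\le(L_{\alpha_i}^*)^{1/2}$. This proves the claim.

*Second stage.* Apply $(\alpha,t_j)$-corrections for $j=J,\dots,0$. Measure errors in units of $\sqrt{L_\alpha^*}$. The initial error is at most one. By (21) and (22), step $j$ maps an error $a$ to at most $a/4+2\varepsilon(t_j)$. The final error is thus at most

$$4^{-J-1}+2\sum_{j\ge0}4^{-j}2^j\varepsilon(t_0)\le(\varepsilon_q^{-1}+4)\,\varepsilon(t_0)$$

Here we used $2^{J+1}\varepsilon(t_0)\ge\varepsilon(t_{J+1})>\varepsilon_q$. Finally, $\varepsilon(t_0)\le12q^2\varepsilon(1/(\omega\alpha))$, and each stage costs at most $6q^2/(t_0\alpha)=\omega/2$. ∎

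### A.4. Proofs of Theorem 1 and Corollary 1

#### A.4.1. Proof of Theorem 1

The algorithm performs three steps.

1. Compute $r=\mathrm{Ridge}_{1/33}(1,y)$.
2. Compute $\hat w=\mathrm{Weight}_{11/5}(1,y,r)$.
3. Return the correction (20) with $\alpha=1$ and $t=66q^2$, where $q$ is a large universal constant.

The total cost is at most $1/33+10/11+1/33=32/33$.

Write $\beta=\sqrt{5d/n}$, and measure errors in units of $\sqrt{L_1^*}$. Lemma 5 gives $a\le33C_0\beta$, and (22) gives $\gamma\le\frac{11}5\beta(1+a)$. By (21),

$$\operatorname{rms}|\hat r-r_*|_1\le\beta\left[33C_0\eta+\tfrac{11}5(1+\eta)(1+33C_0\beta)\right]$$

Note that $11/5<\sqrt5$. Choose $q$ large and then $c$ small, so that for $d\le cn$ the bracket is at most $\sqrt5$ and the hypotheses of Lemmas 4 and 5 hold. Then $E\{\mathcal E(\hat r)\}\le5\beta^2=25d/n$.

By Lemma 4, the first stage of Ridge and steps 2 and 3 together make at most $C(1+\Lambda)$ calls. The second stage consists of $J+1\le C\log(n/d)$ corrections, each with at most $C(1+\Lambda)$ calls.

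For the variant, spend the remaining cost on a replicate $X_0=X+\sqrt{33}\,\Xi_0$, and condition on it. With probability at least $1-e^{-(n+p)/2}$ we have $\|\Xi_0\|\le2(\sqrt n+\sqrt p)$ [27]. On this event, replacing $X$ by $X_0$ changes $|z|_\alpha$ and $\sqrt{L_\alpha(z)}$ by a relative amount at most

$$2\sqrt{33/\alpha}\,\big(1+\sqrt{p/n}\big)$$

simultaneously for all $z$, by the triangle inequality. For $\alpha\ge C(1+p/n)$ this has two consequences:

- The vector $(X_0^TX_0/n+\alpha I)^{-1}w$ satisfies (17) for every $w$.
- The ridge regression vector $r$ computed from $X_0$ satisfies $L_\alpha(r)\le2L_\alpha^*$.

Use the first as the terminal case of Solve, and the second as the starting point of Ridge. These were the only uses of Λ. The other replicates are independent of $X_0$, so the rest of the proof is unchanged. ∎

#### A.4.2. Proof of Corollary 1

Write $\bar r=(-r,1)$, so that $\mathrm{MSEP}(r)=\bar r^T\Gamma\bar r$. Let $|\cdot|$ be the norm defined by $\Gamma^p$, and let $r^p$ be the population minimizer.

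The vector $\Delta=\bar r^p-\bar r_*$ has last co-ordinate zero. The normal equations give $\Delta^T\Gamma\bar r_*=\Delta^T\Gamma^p\bar r^p=0$. Therefore

$$(1-\tau)|\Delta|^2\le\Delta^T\Gamma\Delta=\Delta^T(\Gamma-\Gamma^p)\bar r^p\le\tau|\Delta||\bar r^p|$$

and so $|\Delta|\le2\tau|\bar r^p|$. Since $\mathrm{MSEP}_*\le(1+\tau)|\bar r^p|^2$, we also have

$$|\bar r-\bar r_*|^2\le\mathcal E(r)\,\mathrm{MSEP}_*/(1-\tau)\le3\mathcal E(r)|\bar r^p|^2$$

Hence $\mathcal E^p(r)=|\bar r-\bar r^p|^2/|\bar r^p|^2\le6\mathcal E(r)+8\tau^2$. ∎

### A.5. Proof of Theorem 2

The matrix $H$ has rank $k$, and its non-zero eigenvalues are at least $\lambda_0\mu_0\ge g-1$. Let Π be the projection on its range. Normalize $L_1^*=1$, and put

$$\delta=\frac d{ng},\qquad m=\lceil4\log(ng)\rceil,\qquad\nu_j=20\min\{(j+1)^2,(m-j)^2,m\}\quad(0\le j<m)$$

The hypotheses imply $m^4\le Cg$, and they make $\delta m$ and $k/n$ as small as we wish. In particular $\nu_j\le Cg$, so $\varepsilon(\nu_j/g)^2\le C\delta\nu_j$. Lemma 5 thus applies to each call below.

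Start with $z_0=\mathrm{Ridge}_{1/2}(g,y)$. At step $j$, take a replicate $X_j$ of variance $\nu_j$ and set

$$y^{(j)}=y-(1-1/g)X_jz_j,\qquad z_{j+1}=(1-1/g)z_j+\mathrm{Ridge}_{1/\nu_j}(g,y^{(j)})$$

Return $z_m$. The cost is at most $1/2+2\sum_j1/\nu_j<1$.

Since $X^Ty/n=A_1r_*$, direct substitution gives

$$z_{j+1}-r_*=(g-1)A_g^{-1}(z_j-r_*)+f_j+e_j\tag{23}$$

Here $e_j$ is the error of the call to Ridge, and

$$f_j=-(1-1/g)A_g^{-1}X^T(X_j-X)z_j/n$$

The vector $f_j$ lies in the range of Π. Given $z_j$, it satisfies $E|f_j|_g^2\le k\nu_j\|z_j\|^2/n$.

To bound $e_j$, evaluate the ridge criterion for $y^{(j)}$ at the point $z_j/g$. Given $z_j$, its expectation is at most $L_1(z_j)+\nu_j\|z_j\|^2$. So by Lemma 5, given $z_j$,

$$E|e_j|_g^2\le C\delta\nu_j\big(L_1(z_j)+\nu_j\|z_j\|^2\big)$$

Define

$$a_j=\operatorname{rms}|\Pi(z_j-r_*)|_1,\qquad b_j=\operatorname{rms}\|(I-\Pi)z_j\|$$

Then $E\,L_1(z_j)=1+a_j^2+b_j^2$ and $\operatorname{rms}\|z_j\|\le1+a_j/\sqrt g+b_j$. As long as $b_j\le1$, it follows that

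$$\operatorname{rms}|e_j|_g\le C\sqrt{\delta\nu_j}\,(a_j+\sqrt{\nu_j}),\qquad\operatorname{rms}|f_j|_g\le C\sqrt{k/n}\,(a_j+\sqrt{\nu_j})$$

The matrix $(g-1)A_g^{-1}$ has norm at most $1/2$ on the range of Π, and at most one on its complement. With $\delta m$ and $k/n$ small, (23) yields

$$a_{j+1}\le\tfrac34a_j+C\left(\sqrt\delta\,\nu_j+\sqrt{k\nu_j/n}\right)\tag{24}$$

$$b_{j+1}\le b_j+C\sqrt{\delta\nu_j/g}\,(a_j+\sqrt{\nu_j})\tag{25}$$

For the initial values, note that $r_g$ lies in the range of Π and $|r_g-r_*|_1^2\le L_g^*\le g$. Lemma 5 gives $\operatorname{rms}|z_0-r_g|_g\le C\sqrt{\delta g}$. Hence $a_0\le2\sqrt g$ and $b_0\le C\sqrt\delta$.

Suppose $b_0,\dots,b_j\le1$. Then (24) gives $a_i\le2\sqrt g\,(3/4)^i+C\sqrt m$ for $i\le j$. Summing (25),

$$b_{j+1}\le C\sqrt\delta\left(1+\sum_{i\ge0}(i+1)(3/4)^i+\frac{m^2}{\sqrt g}\right)\le C\sqrt\delta\le1$$

By induction, (24) and (25) hold at every step, and $b_m\le C\sqrt\delta$. Finally, using $\nu_j\le20(m-j)^2$ in (24),

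$$a_m\le2\sqrt g\,(3/4)^m+C\sqrt{\delta+k/n}\,\sum_{i\ge1}i^2(3/4)^{i-1}\le C\sqrt{\delta+k/n}$$

The last step uses $2\sqrt g\,(3/4)^m\le2/\sqrt n$ and $k\ge1$. Since $E\{\mathcal E(z_m)\}=a_m^2+b_m^2$, Equation (7) follows. ∎

### A.6. Proofs of Proposition 1 and Theorem 3

#### A.6.1. Proof of Proposition 1

With $v=v_0+\theta$, we have $r_*=v/(1+\|v\|^2)$ and $L_1^*=1/(1+\|v\|^2)\le1/g$. Let $r^\perp$ be the component of $r$ orthogonal to $v_0$. Then

$$\mathcal E(r)\ge g\|r^\perp-\psi(\theta)\|^2,\qquad\psi(\theta)=\frac\theta{g+\|\theta\|^2}$$

Let $\mathcal B$ be the ball of radius $\kappa\sqrt g$ in the orthogonal complement of $v_0$. On $\mathcal B$ the Jacobian of ψ is symmetric, with eigenvalues at least

$$\frac{1-\kappa^2}{g(1+\kappa^2)^2}\ge\frac{1-3\kappa^2}g$$

Thus ψ maps $\mathcal B$ bijectively onto a ball, and its inverse is Lipschitz with constant $g/(1-3\kappa^2)$.

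Project $\hat r^\perp$ onto $\psi(\mathcal B)$, and apply $\psi^{-1}$ to obtain $\hat\theta$. Then

$$\mathcal E(\hat r)\ge(1-3\kappa^2)^2\|\hat\theta-\theta\|^2/g$$

The statistic $\tilde X^Ty/n-v_0=\theta+\xi/\sqrt n$ is sufficient. By the Rao–Blackwell theorem, the maximal risk of $\hat\theta$ over $G$ is at least $\mathcal R_n(G)$. ∎

#### A.6.2. Proof of Theorem 3(i)

The case $F=\{0\}$ is trivial. If all $x_i\in F$, convexity and symmetry give

$$X^Ta\in\sqrt n\,F\qquad\text{for }\|a\|\le1\tag{26}$$

A rescaled, nearly minimax estimator is therefore a denoiser whose effective dimension exceeds $n\mathcal R_n(F)$ by an arbitrarily small amount at most. Theorem 1, with $\Lambda=\max_{v\in F}\|v\|^2$, gives the upper bound.

For the lower bound, let $G=\{v\in F:\|v\|\le1/2\}$. Proposition 1 with $v_0=0$ gives $\mathcal E_n(F)\ge\mathcal R_n(G)/16$.

To compare $G$ with $F$, we use Theorem 2.11 and Lemma 2.8 of Neykov [28]. For a bounded convex set $F$, let $M_F(t)$ be the largest size of a $t/c_*$-packing of $F\cap B(v,t)$, over all centers $v\in F$. Here $c_*$ is a large universal constant. Those results state that $M_F$ is non-increasing and that, up to universal constants,

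$$\mathcal R_n(F)\asymp\min\{t_F,\operatorname{diam}F\}^2,\qquad t_F=\sup\{t:nt^2\le\log M_F(t)\}$$

For $t\le1$, the map $u\mapsto(u-v)/2$ sends $F\cap B(v,t)$ into $G\cap B(0,t/2)$. Hence $M_G(t/2)\ge M_F(t)$, and so $t_G\ge\min\{t_F,1\}/2$. Also $\operatorname{diam}G=\min\{\operatorname{diam}F,1\}$. It follows that $\mathcal R_n(G)\ge c\min\{1,\mathcal R_n(F)\}$. ∎

#### A.6.3. Proof of Theorem 3(ii)

Put $d_n=n\mathcal R_n(F_p)$. The set $F$ contains non-degenerate boxes of every finite dimension, so $d_n\to\infty$ by the box bound used in Lemma 2.

Fix $0<\omega<1/4$. By compactness there is an $m$ such that $\|Qv\|\le\omega$ for all $v\in F$, where $Q$ sets the first $m$ co-ordinates to zero. Truncation gives $\mathcal R_n(F_p)\le m/n+\omega^2$. As ω is arbitrary, $d_n/n\to0$.

By solidity, $QF_p\subset F_p$. Estimating the first $m$ co-ordinates by their observed values gives the first of the inequalities

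$$d_n-m\le n\mathcal R_n(QF_p)\le d_n\tag{27}$$

and the inclusion gives the second.

*Lower bound.* Apply Proposition 1 with $v_0=0$, $G=QF_p$ and $\kappa=\omega$. By (27), the lower limit of the ratio in (12) is at least $(1-3\omega^2)^2$. Now let $\omega\to0$.

*Upper bound.* Normalize $L_1^*=1$. All estimates below are uniform in $X$ and $y$, and constants in $O(\cdot)$ may depend on $F$ and ω.

By Lemma 5, at cost ω we obtain a pilot vector $r$ with $E|r-r_*|_1^2\le C_\omega d_n/n$. The normal equations read $r_*=X^T(y-Xr_*)/n$, and $\|y-Xr_*\|\le\sqrt n$. So $r_*\in F_p$ by (26). Consequently $\operatorname{rms}\|Qr\|\le\omega+o(1)$.

Let $\nu=1/(1-3\omega)$. Take two replicates, of variances $1/\omega$ and ν, and exchange their first $m$ columns. This produces two independent matrices:

- $X'$ has noise variance ν in the first $m$ columns and $1/\omega$ in the others.
- $X''$ has noise variance $1/\omega$ in the first $m$ columns and ν in the others.

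The residual $e=y-X'r$ satisfies

$$E\|e\|^2/n\le\nu\,E\,L_1(r)+E\|Qr\|^2/\omega\le\nu+\omega+o(1)$$

We estimate $X^Te/n$ in two parts. For its first $m$ co-ordinates, use those of $X''^Te/n$. The mean squared error is $O(1/n)$. For the remaining co-ordinates, use (15) with a denoiser whose risk on $\sqrt n\,QF_p$ is at most $d_n+1$; one exists by (27). The mean squared error is at most $(d_n+1)\nu E\|e\|^2/n^2$.

In addition, since $\operatorname{tr}H\le\max_{v\in F}\|v\|^2$,

$$E\,|X^Te/n-X^T(y-Xr)/n|_{1,*}^2\le\frac{E\|r\|^2\operatorname{tr}H}{\omega n}=O(1/n)$$

Because $d_n\to\infty$, the resulting estimate $\hat w$ has $\gamma^2\le(\nu(\nu+\omega)+o(1))\,d_n/n$.

Finally, apply (20) with $\alpha=1$ and $t=2q^2/\omega$. For fixed $q$, Lemma 4 applies when $n$ is large. The total cost is at most $\omega+\omega+(1-3\omega)+\omega=1$. By (21),

$$\limsup\frac{\mathcal E_n(F_p)}{\mathcal R_n(F_p)}\le\left(\eta\sqrt{C_\omega}+(1+\eta)\sqrt{\nu(\nu+\omega)}\right)^2$$

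Let $q\to\infty$, and then $\omega\to0$. ∎

### A.7. Proof of Theorem 4

We use a second moment argument of the kind familiar from sparse principal component detection [29].

Let $s=\lceil N^{1/3}\rceil\le2N^{1/3}$ and $b=\lfloor p/s\rfloor$. Then $b\ge s$ and $b\ge p/(2s)$. Take $s$ disjoint blocks of $b$ co-ordinates. Draw $v$ by choosing one co-ordinate uniformly from each block and giving it the value $\pm1/s$, with independent uniform signs. Then $\sum_j|v_j|=1$ and $\|v\|^2=1/s$.

Let $E_0$ denote expectation under pure noise. The likelihood ratio of the $N$ spectra is

$$\ell_v=\prod_{i=1}^Ne^{-\|v\|^2/2}\cosh(v\cdot\tilde x_i)$$

It satisfies $E_0\{\ell_v\ell_{v'}\}=\cosh^N(v\cdot v')$. Let $P_W$ be the projection on $W$, and let $v'$ be an independent copy of $v$. By the Cauchy–Schwarz inequality for the Frobenius inner product,

$$E\|P_Wv\|^2=E_0\operatorname{tr}\big(P_W\,E_v\{\ell_vvv^T\}\big)\le\left[\frac p{30}\,E\{(v\cdot v')^2\cosh^N(v\cdot v')\}\right]^{1/2}\tag{28}$$

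The number $Z$ of co-ordinates shared by $v$ and $v'$ is binomial with parameters $s$ and $1/b$. We have $E\{(v\cdot v')^2\mid Z\}=Z/s^4$. Since $N\le s^3$ and $Z\le s$,

$$\cosh^N(v\cdot v')\le\exp\big(NZ^2/(2s^4)\big)\le e^{Z/2}$$

Furthermore,

$$E\{Ze^{Z/2}\}=\frac{s\sqrt e}b\left(1+\frac{\sqrt e-1}b\right)^{s-1}\le\frac{3.2\,s}b\le\frac{6.4\,s^2}p$$

So (28) is at most $\sqrt{6.4/30}\,/s<1/(2s)$.

The smallest MSEP over $r\in W$ is $1/(1+\|P_Wv\|^2)$. Hence

$$\min_{r\in W}\mathcal E(r)=\frac{\|v\|^2-\|P_Wv\|^2}{1+\|P_Wv\|^2}\ge\frac12\left(\frac1s-\|P_Wv\|^2\right)$$

Averaged over $v$ and the data, this is at least $1/(4s)\ge N^{-1/3}/8$. Some $v$ therefore satisfies (13). ∎
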